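# THE ℓ^p ERROR CORRECTION THRESHOLD OF GAUSSIAN CODES HAS A VERTICAL TANGENT AT p = 1

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a Gaussian code of fixed rate and errors independent of the code, ℓ¹ decoding succeeds up to the Donoho–Tanner threshold. We determine how this threshold moves under ℓ^p decoding as δ = 1 − p decreases to 0, the block length tending to infinity first. We prove asymptotically matching upper and lower bounds for every law of i.i.d. error magnitudes. For Gaussian errors the gain is Kδ(log(1/δ) + Λ) + o(δ), with explicit K and Λ. For errors of equal magnitude it is asymptotic to (K/2)δ log log(1/δ), and up to o(δ) these errors are the worst case. Reweighted least squares with decreasing smoothing, started at the least-squares solution, attains at least the leading term of the gain.

***Index Terms*—** Error correction, nonconvex minimization, phase transitions, random codes, reweighted least squares.

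## 1. INTRODUCTION

Linear programming can remove a constant fraction of gross errors from a real codeword [1]. Let $A$ be an $m\times n$ matrix with $m>n$, let $f$ be a plaintext, and let $y=Af+e$ with $e$ sparse. We call the decoder

$$\min_{\tilde f}\ \|y-A\tilde f\|_p^p \tag{1}$$

*exact* if $f$ is its only minimizer. For $p=1$, Gaussian $A$, and $e$ independent of $A$, there is a sharp threshold $\rho_1$ for the fraction of errors that can be corrected [2, 3, 4]. It depends only on the rate $n/m$.

Chartrand [5] proposed taking $p<1$. In his experiments with Gaussian codes and Gaussian errors, the step from $p=1$ to $p=0.9$ brings a large gain, and later steps bring smaller ones. We ask what law lies behind this. How does the threshold leave $\rho_1$ as $p$ leaves 1?

Earlier work suggests three different answers. Guarantees that cover all sparse errors at once vary differentiably with $p$, as do the constant in the restricted isometry condition of [5] and the low-rate threshold of Wang, Xu and Tang [6]. If the support and signs are fixed but the magnitudes may depend on $A$, the low-rate threshold jumps down, from 1 to 2/3 [6]. For independent amplitudes, a replica argument of Zheng et al. [7] predicts that the global minimizer has one transition for all $p<1$, well above $\rho_1$. This would be a jump up.

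Stojnic [8] gave rigorous lower bounds on ℓ^p thresholds, which he evaluated numerically. Other decoders are known to pass $\rho_1$. They include two-step reweighted ℓ¹ minimization [9, 10], where the amplitude law near zero plays a role, and message passing with nonconvex shrinkage [11]. We know of no earlier determination of even the order of the gain for (1).

In this paper we show that, for Gaussian codes and any law of i.i.d. magnitudes independent of the code, the threshold is continuous at $p=1$ and has infinite slope there. For Gaussian errors it is

$$\rho_1+K(1-p)\Big(\log\frac1{1-p}+\Lambda\Big)+o(1-p)\qquad(p\uparrow1). \tag{2}$$

Section 2 proves the general formula, which also rules out the jump predicted in [7]. Section 3 shows that the algorithm used in [5] attains at least the leading term of the gain. Section 4 compares (2) with the experiments of [5].

## 2. ERROR CORRECTION NEAR p = 1

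Let $A$ have independent standard normal entries, with $n/m\to R\in(0,1)$. Put $k=m-n$ and $\delta=1-p$. The error $e$ is independent of $A$. It has support $T$ of size $r=\lfloor\rho m\rfloor$, and its nonzero magnitudes are independent copies of a random variable $Z>0$. The support and signs are arbitrary. Changing the signs of rows of $A$ lets us assume $e\ge0$.

Let $L$ be the range of $A$. Then (1) is exact if and only if

$$\|e+v\|_p^p>\|e\|_p^p\quad\text{for all }v\in L\setminus\{0\}. \tag{3}$$

The subspace $L$ has the same law as the kernel of a $k\times m$ standard Gaussian matrix $B$. The results of this section therefore also describe the compressed sensing problem of minimizing $\|d\|_p^p$ subject to $Bd=Be$.

We write *whp* for "with probability tending to one as $m\to\infty$, with $\delta$ fixed". Let $\rho_-(p)$ be the supremum of those $\rho'$ such that (1) is exact whp for every $\rho<\rho'$. Let $\rho_+(p)$ be the infimum of those $\rho'$ such that it fails whp for every $\rho>\rho'$. The symbols $o$ and $O$ refer to $\delta\downarrow0$, taken after $m\to\infty$. Constants denoted by $C$ depend only on $R$.

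Let $g$ be standard normal and $X=(|g|-\tau)_+$. The ℓ¹ threshold $\rho_1$ and the number $\tau>0$ are the unique solution of

$$\rho_1\tau=(1-\rho_1)\mathbb EX,\qquad \rho_1(1+\tau^2)+(1-\rho_1)\mathbb EX^2=1-R \tag{4}$$

(see [4]). For $z\ge0$ define

$$\kappa_s(z)=\mathbb E(g+s-z)_+^2-\mathbb E(g-s-z)_+^2=2\int_{z-s}^{z+s}\mathbb E(g-u)_+\,du, \tag{5}$$

and let $\kappa=\kappa_\tau$. This function is positive and decreasing, with $\kappa(0)=1+\tau^2-\mathbb EX^2$ and $\log\kappa(z)\sim-z^2/2$ as $z\to\infty$. With $\zeta(x)=|x|\log|x|$, set

$$K=\frac{2\rho_1\tau^2}{\kappa(0)},\qquad \lambda=\frac{\mathbb E\zeta(X)}{\mathbb EX},\qquad\text{so that}\quad (1-\rho_1)\mathbb E\zeta(X)=\rho_1\tau\lambda. \tag{6}$$

The geometry behind the result is as follows. Consider a competitor $v$ in (3) with entries of typical size $t$, and an error of size $zt$. If $z$ is large, concavity lowers the slope of the objective at that entry, which helps the decoder. If $z$ is moderate, $v$ can push the entry across zero, which also helps. The first effect is strongest for small $t$ and the second for large $t$. The competitor chooses the scale at which their sum is least.

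This leads us to define

$$w(z)=p\max(1,z)^{-\delta},\qquad \gamma(z)=\frac{1-w(z)^2}{2}+\frac{\kappa(z)}{2\tau^2},\qquad \Gamma=\inf_{t>0}\mathbb E\gamma(Z/t). \tag{7}$$

Note that $\Gamma\ge\delta/2$. Also $\Gamma\to0$ as $\delta\to0$, by dominated convergence applied first in $\delta$ and then as $t\to0$.

**Theorem 2.1.** *Fix $R\in(0,1)$ and any law of $Z>0$. Let $\rho^*=\rho_1+K(\Gamma-\lambda\delta)$. As $p\uparrow1$,*

$$\rho_\pm(p)=\rho^*+o(\delta)+O(\Gamma^{3/2}). \tag{8}$$

**Corollary 2.2.** *Fix $R\in(0,1)$.*

*(a) Suppose that $\mathbb P(Z\le u)\sim cu^\beta$ as $u\to0$, with $c,\beta>0$, and that $\mathbb E\log_+Z<\infty$. Let $a=\frac{c\beta}{2\tau^2}\int_0^\infty z^{\beta-1}\kappa(z)\,dz$. Then*

$$\rho_\pm(p)=\rho_1+K\delta\Big(\frac1\beta\log\frac{a\beta}{\delta}+\frac1\beta+1+\mathbb E\log Z-\lambda\Big)+o(\delta). \tag{9}$$

*For standard normal errors this is (2), with $a=\sqrt{2/\pi}\,(3+\tau^2)/(6\tau)$ and $\Lambda=2+\log a+\mathbb E\log|g|-\lambda$.*

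*(b) If all errors have the same magnitude, then $\rho_\pm(p)=\rho_{\rm eq}+o(\delta)$, where*

$$\rho_{\rm eq}=\rho_1+K\delta\Big(\frac12\log\Big(2\log\frac1\delta\Big)+1-\lambda\Big). \tag{10}$$

*(c) Let $\eta>0$, and let $\delta$ be small enough in terms of $R$ and $\eta$. Then (1) is exact whp for any error vectors that are independent of $A$ and satisfy $\|e\|_0\le(\rho_{\rm eq}-\eta\delta)m$, whatever their magnitudes.*

Thus, for every law, $\rho_\pm(p)\to\rho_1$ while $(\rho_\pm(p)-\rho_1)/(1-p)\to\infty$. The magnitudes have no effect at $p=1$, but they determine the order of the gain just below it.

Formula (2) is also precise enough to give diminishing returns. Lower $p$ from 1 in equal steps $\delta$. For each fixed $j\ge1$, the gain of step $j$ exceeds that of step $j+1$ by

$$K\delta\big[(j+1)\log(j+1)-2j\log j+(j-1)\log(j-1)\big]+o(\delta),$$

and the bracket is positive.

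The proof uses one outside result, Gordon's inequality [12] with its converse for convex sets. Let $\mathbf g\in\mathbb R^m$ and $\mathbf h\in\mathbb R^k$ be independent standard Gaussian vectors, and let $V=\{x:\mathbf g\cdot x\ge\|\mathbf h\|\|x\|\}$. Unmarked norms are Euclidean.

**Lemma 2.3.** *For a fixed compact set $S\subset\mathbb R^m$, $\mathbb P(L\cap S\ne\emptyset)\le2\,\mathbb P(V\cap S\ne\emptyset)$. If $S$ is also convex, then $\mathbb P(L\cap S=\emptyset)\le2\,\mathbb P(V\cap S=\emptyset)$.*

*Proof.* Let $\Phi=\min_S\|Bx\|$ and $\Phi'=\min_S(\|\mathbf h\|\|x\|-\mathbf g\cdot x)_+$. We apply [13, Theorem II.1, inequalities (16) and (21)], with the dual variable in the unit ball. It gives $\mathbb P(\Phi<c)\le2\mathbb P(\Phi'\le c)$ and, for convex $S$, $\mathbb P(\Phi>c)\le2\mathbb P(\Phi'\ge c)$. Let $c\downarrow0$. ∎

Call a continuous function $F$ *admissible* if $F(0)=0$ and $|F(x)|\le2(1+|x|)$. For such $F$ put

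$$D[F]=\mathbb E\sup_x\{2gx-x^2-2\tau F(x)\}. \tag{11}$$

The supremum may be restricted to $|x|\le G:=C(1+|g|)$, and its value lies in $[0,C(1+g^2)]$. The next lemma is a Lagrangian bound of the kind used in [8], made uniform in the scale.

**Lemma 2.4.** *Let $\Theta$ be a compact metric space. Let $F_\theta(z,x)$ be continuous on $\Theta\times[0,\infty]\times\mathbb R$ and admissible in $x$. Fix $\eta>0$ and any deterministic vectors $e\ge0$. Then whp, for all $\theta$, all $t>0$ and all $x\in L$ with $\|x\|^2=k$,*

$$2\tau\sum_iF_\theta(e_i/t,x_i)\ge k-\sum_iD[F_\theta(e_i/t,\cdot)]-\eta m. \tag{12}$$

*Proof.* The map $(\theta,z)\mapsto F_\theta(z,\cdot)$ is uniformly continuous for the norm $\sup_x|F(x)|/(1+x^2)$, and $D$ is Lipschitz for this norm. Round $\theta$ to a finite net, and round $z$ by a monotone step function with finitely many values. If the rounding is fine enough, each side of (12) changes by at most $\eta m/4$. As $\theta$ and $t$ vary, only a constant times $m$ rounded lists $(F_1,\dots,F_m)$ occur.

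Fix such a list. Let $S$ be the set of $x$ with $\|x\|^2=k$ and $2\tau\sum F_i(x_i)\le k-\sum D[F_i]-\eta m/2$. If $V$ meets $S$, then

$$\sum_i\Big(\sup_x\{2g_ix-x^2-2\tau F_i(x)\}-D[F_i]\Big)\ge2\sqrt k\,(\|\mathbf h\|-\sqrt k)+\eta m/2.$$

The summands are independent, centered and uniformly subexponential. Bernstein's inequality and the concentration of $\|\mathbf h\|$ make this event exponentially unlikely in $m$. Lemma 2.3 and a union bound over the lists finish the proof. ∎

We will apply the lemma to

$$\phi(z,x)=|z+x|^p-z^p,\qquad \chi_\sigma(z,x)=x(z+x)\big((z+x)^2+\sigma^2\big)^{p/2-1}, \tag{13}$$

where $\sigma\in[\delta^5,\delta^2]$. The second function is needed only in Section 3. For small $\delta$ both are admissible, and both extend continuously by 0 to $z=\infty$.

We compare them with $\psi(z,x)=|z+x|-z$. For $0<w\le1$, the supremum defining $D[w\psi(z,\cdot)]$ is attained at

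$$x=\operatorname{sign}(z+g)\,(|z+g|-w\tau)_+-z.$$

Its value is $(g-w\tau)^2-(w\tau-g-z)_+^2+(-w\tau-g-z)_+^2$, so

$$D[w\psi(z,\cdot)]=1+w^2\tau^2-\kappa_{w\tau}(z). \tag{14}$$

**Lemma 2.5.** *Uniformly in $z>0$ and $\sigma\in[\delta^5,\delta^2]$,*

$$D[\phi(0,\cdot)],\ D[\chi_\sigma(0,\cdot)]\le\mathbb EX^2+2\tau\delta\,\mathbb E\zeta(X)+o(\delta), \tag{15}$$

$$D[\phi(z,\cdot)],\ D[\chi_\sigma(z,\cdot)]-2\tau^2\delta\le1+\tau^2-2\tau^2(1-\sqrt\delta)\gamma(z)+o(\delta). \tag{16}$$

*Proof.* Let $\xi=\operatorname{sign}(g)X$. We have $|x|^p\ge|x|-\delta\zeta(x)$, and strong concavity gives $2gx-x^2-2\tau|x|\le X^2-(x-\xi)^2$. Hence

$$D[\phi(0,\cdot)]\le\mathbb EX^2+\delta\,\mathbb E\sup_{|x|\le G}\{2\tau\zeta(x)-(x-\xi)^2/\delta\}.$$

The last expectation tends to $2\tau\mathbb E\zeta(X)$ by dominated convergence. Also $\chi_\sigma(0,x)\ge|x|^p-\sigma^p$, and $\sigma^p=o(\delta)$. This proves (15).

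For (16), we first show that

$$\phi(z,x)\ge w(z)\psi(z,x)-C\delta\,\frac{1+x^2}{1+z}. \tag{17}$$

For $q\ge0$ we have $q^p\ge q-\delta q(q-1)=1+p(q-1)-\delta(q-1)^2$. If $z\ge1$, take $q=|1+x/z|$ and multiply by $z^p$. If $z<1$, take $q=|z+x|$ and use $z^p\le z+\delta$. Either way (17) follows.

Next put $u=z+x$, $\langle u\rangle=(u^2+\sigma^2)^{1/2}$ and $\bar w=w(z)/p$. Convexity gives $xu/\langle u\rangle\ge\langle u\rangle-\langle z\rangle\ge\psi-\sigma$. Since $\langle u\rangle^{-\delta}\le2$ and $|\psi|\le|x|$,

$$\chi_\sigma\ge\langle u\rangle^{-\delta}\psi-2\sigma\ge\bar w\psi-2\delta^2-2\delta|x|\,\big|\log\langle u\rangle-\log_+z\big|. \tag{18}$$

The last factor is at most $2(1+|x|)/z$ when $z>2|x|+1$. Otherwise it is at most $C(1+|x|)\log(1/\delta)$.

Insert (17) and (18) into (11), restrict to $|x|\le G$, and use $\mathbb E(1+G^2)\mathbf 1\{z\le2G+1\}\le Ce^{-z}$. We may then replace $\phi$ by $w(z)\psi$, and $\chi_\sigma$ by $\bar w\psi$, at an additive cost in $D$ of at most

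$$C\delta^2+C\delta\Big(\frac1{1+z}+e^{-z}\log\frac1\delta\Big). \tag{19}$$

The same bound covers replacing $\kappa_{w\tau}$ by $\kappa$ in (14), for either weight. Indeed, $0\le\partial_s\kappa_s(z)\le Ce^{-z}$ for $0\le s\le\tau$, and $1-\bar w\le1-w(z)\le\delta(1+\log_+z)$.

For $z\ge(\log(1/\delta))^{1/3}$, the quantity (19) is $o(\delta)$. For smaller $z$ we have $\kappa(z)\ge\delta^{o(1)}$, so (19) is at most $\sqrt\delta\,\kappa(z)\le2\tau^2\sqrt\delta\,\gamma(z)$. Finally, $1+w(z)^2\tau^2-\kappa(z)=1+\tau^2-2\tau^2\gamma(z)$ and $\bar w^2-w(z)^2\le2\delta$. This gives (16). ∎

The only property of the magnitudes needed for success is

$$\liminf_{m\to\infty}\ \inf_{t>0}\ \frac1m\sum_{i\in T}\big(\gamma(e_i/t)-\Gamma\big)\ge0. \tag{20}$$

Independent copies of $Z$ satisfy (20) almost surely, by the Glivenko–Cantelli theorem, since $\gamma$ is a sum of two bounded monotone functions. If $\Gamma$ is computed for $Z\equiv1$, then $\Gamma=\inf\gamma$ and every sequence of error vectors satisfies (20).

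**Proposition 2.6.** *There is $C_1=C_1(R)$ with the following property. Fix the law of $Z$ and $\eta>0$, let $\delta$ be small enough, and put $\Delta=\eta\delta+C_1\Gamma^{3/2}$. Let $e\ge0$ be deterministic and satisfy (20). For $v\in L\setminus\{0\}$ write $t=\|v\|/\sqrt k$. If $r/m\le\rho^*-\Delta$, then whp*

$$\|e+v\|_p^p-\|e\|_p^p\ge\delta^2mt^p\quad\text{for all }v\in L\setminus\{0\}. \tag{21}$$

*If $r/m\le\rho^*-K\delta-\Delta$, then whp also*

$$\sum_i\chi_\sigma(e_i/t,v_i/t)\ge\delta^2m\quad\text{for all }v\in L\setminus\{0\},\ \sigma\in[\delta^5,\delta^2]. \tag{22}$$

*Proof.* Let $\hat\rho=r/m$. Apply Lemma 2.4 with tolerance $\delta^2$, then Lemma 2.5, (20) and (4). We obtain whp, for all $v$,

$$\frac{2\tau}m\sum_i\phi(e_i/t,v_i/t)\ge\kappa(0)(\rho_1-\hat\rho)+2\tau^2\hat\rho(1-\sqrt\delta)\Gamma-2\tau\delta(1-\hat\rho)\mathbb E\zeta(X)-o(\delta).$$

The right side is affine in $\hat\rho$, with slope $-\kappa(0)+O(\Gamma)$. By (6) and $\delta\le2\Gamma$, its value at $\hat\rho=\rho^*$ is $O(\Gamma^{3/2})+o(\delta)$. For $C_1$ large and $\delta$ small it therefore exceeds $2\tau\delta^2$ whenever $\hat\rho\le\rho^*-\Delta$. Multiplying by $mt^p/(2\tau)$ gives (21).

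For $\chi_\sigma$ the right side has the extra term $-2\tau^2\hat\rho\delta$. The same argument applies with $\rho^*-K\delta$ in place of $\rho^*$. ∎

*Proof of Theorem 2.1.* Proposition 2.6 gives $\rho_-\ge\rho^*-\Delta$. We show that $\rho_+\le\rho^*+\Delta$ for each $\eta\in(0,1)$ and small $\delta$, after enlarging $C_1$ if necessary. We use a convex problem to produce a point of $L$, and then determine the distribution of its entries. The second step excludes atypical points by Gordon's inequality, a device used in [13, 14].

Let $\rho=\rho^*+\Delta$. We may assume $C_1\Gamma^{1/2}\le1$, so that $\rho-\rho_1=O(\Gamma)$ and the implied constants below depend only on $R$. Choose $t$ with $\mathbb E\gamma(Z/t)\le\Gamma+\delta^2$. Put $z_i=e_i/t$, $w_i=w(z_i)$, and

$$\Psi(x)=\sum_{i\notin T}|x_i|+\sum_{i\in T}w_i\psi(z_i,x_i),\qquad Q(x)=2\,\mathbf g\cdot x-\|x\|^2.$$

All limits in $m$ below hold in probability, by the law of large numbers.

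*Step 1: a point of $V$.* Let $x^*$ maximize $Q-2\tau\Psi$. By (14), the inequality $\kappa_{w\tau}\le\kappa$, and (4),

$$\begin{aligned}\lim\frac{Q(x^*)-2\tau\Psi(x^*)}m&\ge(1-\rho)\mathbb EX^2+\rho(1+\tau^2)-2\tau^2\rho(\Gamma+\delta^2)\\&=1-R-2\tau^2\rho_1\lambda\delta+\kappa(0)\Delta+O(\Gamma^2).\end{aligned} \tag{23}$$

For $i\in T$ let $Y_i=(\tau-z_i-g_i)_+$. The formula preceding (14) shows that both $x_i^*$ and $\psi(z_i,x_i^*)$ are within $2Y_i$ of $g_i-w_i\tau$. We have $\mathbb E(\tau-z-g)_+\le C\kappa(z)^{3/4}$, because $\mathbb E(\tau-z-g)_+$ and $\kappa(z)$ are positive and continuous, with logarithms asymptotic to $-z^2/2$. Jensen's inequality gives $\mathbb EY_i=O(\Gamma^{3/4})$. Also $\mathbb E(1-w_i)=O(\Gamma)$. The first equation of (4) now gives

$$\lim\frac{\Psi(x^*)}m=O(\Gamma^{3/4}),\qquad \lim\frac1m\sum_{i\in T}x_i^*=-\tau\rho_1+O(\Gamma^{3/4}). \tag{24}$$

Let $T'=\{i\in T:g_i\ge1+\tau\}$. On this set $z_i+x_i^*\ge1$. Hence, for $|\theta|\le1$, passing to $x^\dagger=x^*+\theta\mathbf 1_{T'}$ adds $\theta\sum_{T'}w_i$ to $\Psi$ and subtracts $\theta^2|T'|$ from $Q-2\tau\Psi$. The limit of $m^{-1}\sum_{T'}w_i$ is at least $1/C$.

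Set $\eta'=\kappa(0)\eta/(8\tau)$. By (24), there is a deterministic $\theta=O(\Gamma^{3/4})$ for which

$$\lim\Psi(x^\dagger)/m=(\tau\rho_1\lambda-4\eta')\delta.$$

Then (23) gives $\lim Q(x^\dagger)/m\ge1-R+(\kappa(0)C_1-C)\Gamma^{3/2}$, which exceeds $1-R$ if $C_1$ is large. So whp $Q(x^\dagger)\ge\|\mathbf h\|^2$. This says $2\,\mathbf g\cdot x^\dagger\ge\|\mathbf h\|^2+\|x^\dagger\|^2$, and therefore $x^\dagger\in V$.

Since $|x_i^\dagger|\le|g_i|+\tau+1$, whp $x^\dagger$ also lies in the compact convex set

$$S=\Big\{x:\ \|x\|^2\le Cm,\quad \Psi(x)\le(\tau\rho_1\lambda-3\eta')\delta m,\quad \Big|\sum_{i\in T}x_i+\tau\rho_1m\Big|\le\sqrt\Gamma\,m\Big\}.$$

This set depends on $e$, but not on $\mathbf g$ or $\mathbf h$. Lemma 2.3, applied conditionally on $e$, shows that $L$ meets $S$ whp.

*Step 2: the entries of such a point.* Let $x_i^0=\operatorname{sign}(g_i)(|g_i|-\tau)_+$ off $T$, and $x_i^0=g_i-\tau$ on $T$. By (4), $\lim\|x^0\|^2/m=1-R+o(1)$. The following estimates hold whp, uniformly over $x\in V\cap S$.

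Since $\psi(z,x)\ge x$, the Cauchy–Schwarz inequality gives

$$(\mathbf g-x^0)\cdot x\le\tau\sum_{i\notin T}|x_i|+\tau\sum_{i\in T}x_i\le\tau\Psi(x)+\tau\sum_{i\in T}(1-w_i)|x_i|\le o(1)m.$$

As $x\in V$, it follows that $x^0\cdot x\ge\|x^0\|\|x\|-o(1)m$. With $\alpha=\|x\|/\|x^0\|=O(1)$, we get

$$\|x-\alpha x^0\|^2=2\alpha\big(\|x\|\|x^0\|-x\cdot x^0\big)=o(1)m.$$

Summing over $T$ gives $\sum_Tx_i=-\alpha\tau\rho_1m+o(1)m$. The last constraint of $S$ then forces $\alpha=1+o(1)$, so $\|x-x^0\|^2=o(1)m$.

Now $|\zeta(u)-\zeta(u')|\le C(1+|u|+|u'|)|u-u'|^{1/2}$. By Cauchy–Schwarz and (6),

$$\frac1m\sum_{i\notin T}\zeta(x_i)=(1-\rho_1)\mathbb E\zeta(X)+o(1)=\tau\rho_1\lambda+o(1).$$

Thus, for small $\delta$, whp $V$ misses the compact set

$$S'=\Big\{x\in S:\sum_{i\notin T}\zeta(x_i)\le(\tau\rho_1\lambda-\eta')m\Big\}.$$

By Lemma 2.3, so does $L$. Hence whp $L$ contains a point $x\in S\setminus S'$.

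*Step 3: this point defeats the decoder.* Taylor's formula in $\delta$ gives $|u|^p\le|u|-\delta\zeta(u)+C\delta^2(1+u^2)$. The tangent line to $q\mapsto q^p$ at $\max(1,z)$ gives $\phi(z,u)\le w(z)\psi(z,u)+\delta\mathbf 1\{z<1\}$. Moreover, $\mathbb P(Z<t)\le\mathbb E\kappa(Z/t)/\kappa(1)=O(\Gamma)$. So whp

$$\frac1m\sum_i\phi(z_i,x_i)\le\frac{\Psi(x)}m-\frac\delta m\sum_{i\notin T}\zeta(x_i)+o(\delta)\le-2\eta'\delta+o(\delta).$$

For small $\delta$, the vector $v=tx\in L$ therefore satisfies

$$\|e+v\|_p^p\le\|e\|_p^p-\eta'\delta t^pm. \tag{25}$$

Because $\phi(z,u)\le\phi(0,u)$, inequality (25) remains true when further entries are corrupted. So (1) fails whp for every $\rho\ge\rho^*+\Delta$. Since $\rho_-\le\rho_+$ and $\eta$ is arbitrary, (8) follows. ∎

Inequality (25) also applies to the penalized problem of [7]. For any $\mu>0$, a global minimizer $d$ of $\frac12\|Bd-Be\|^2+\mu\|d\|_p^p$ has $\|d\|_p^p\le\|e+v\|_p^p$. Hence $\|d-e\|_p^p\ge\eta'\delta t^pm$, and the mean squared error stays away from zero however $\mu$ is tuned. Global minimizers thus cannot have a common transition above $\rho_1$ for all $p<1$. The rigorous results of [7], which concern message passing, are unaffected.

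*Proof of Corollary 2.2.* (a) By dominated convergence, as $t\to0$,

$$\mathbb E\kappa(Z/t)=\int_0^\infty\mathbb P(Z\le tz)\,(-\kappa'(z))\,dz\sim2\tau^2at^\beta.$$

Taking $t=\delta^{1/\beta}$ shows that $\Gamma=O(\delta\log(1/\delta))$, so $\Gamma^{3/2}=o(\delta)$. It also shows that the infimum in (7) may be restricted to $t=o(1)$ with $\log(1/t)=O(\log(1/\delta))$.

Put $U=\delta(1+\log_+(Z/t))$. Then $(1-w(Z/t)^2)/2$ differs from $U$ by at most $C\min(U,U^2)$. On the restricted range of $t$ this error has expectation $o(\delta)$, because $\mathbb E\log_+Z<\infty$. Hence, uniformly on that range,

$$\mathbb E\gamma(Z/t)=(a+o(1))t^\beta+\delta\big(1+\mathbb E\log Z+\log(1/t)\big)+o(\delta).$$

Minimizing, at $t^\beta\sim\delta/(a\beta)$, gives (9). For $Z=|g|$ we have $\beta=1$, $c=\sqrt{2/\pi}$, and $\int_0^\infty\kappa=\frac13\mathbb E(g+\tau)^3=\tau+\tau^3/3$.

(b) Here $\Gamma=\inf_z\gamma(z)$. Let $z_0=\sqrt{2\log(1/\delta)}$ and fix $\eta\in(0,1)$. For $z\le(1-\eta)z_0$ we have $\kappa(z)\ge\delta^{(1-\eta)^2+o(1)}$, which is much larger than $\delta\log z_0$. At $z=(1+\eta)z_0$ we have $\kappa(z)=o(\delta)$. The function $(1-w(z)^2)/2$ is nondecreasing, and it equals $\delta(1+\log z)+o(\delta)$ at $z=(1\pm\eta)z_0$. Letting $\eta\to0$ gives $\Gamma=\delta(1+\log z_0)+o(\delta)$, which proves (b).

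(c) Apply Proposition 2.6 with $Z\equiv1$, for which (20) always holds. It covers every deterministic sequence of errors, so the failure probability tends to zero uniformly in $e$. We may therefore condition on $e$. ∎

## 3. THE REWEIGHTED ALGORITHM

The experiments of [5] use a reweighted least-squares iteration adapted from Vogel and Oman [15]. Given an iterate $\tilde f$ and a smoothing parameter $\epsilon>0$, the next iterate solves

$$A^T\Omega A\tilde f^{+}=A^T\Omega y,\qquad \Omega=\operatorname{diag}(\omega_i),\quad \omega_i=\big((y-A\tilde f)_i^2+\epsilon\big)^{p/2-1}. \tag{26}$$

Stage $j=0,1,\dots$ runs (26) with $\epsilon_j=100^{-j}\epsilon_0$ and returns $f_j$. Stage 0 starts at the least-squares solution, and each later stage starts where the previous one ended.

For $p<1$, the recovery guarantees for related schemes in [16, 17] require a starting point near the solution and a null space condition over all supports. The next result needs neither, and it holds above $\rho_1$.

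**Theorem 3.1.** *Fix $R$, the law of $Z$ and $\eta>0$, and let $\delta$ be small enough. Suppose that $e$ is independent of $A$ and that one of the following holds:*

*(i) its magnitudes are independent copies of $Z$, and $\rho\le\rho^*-(K+\eta)\delta-C_1\Gamma^{3/2}$;*

*(ii) its magnitudes are arbitrary, and $\|e\|_0\le(\rho_{\rm eq}-(K+\eta)\delta)m$.*

*Let $\epsilon_0>0$ satisfy $\epsilon_0\ge\delta^2\|e\|^2/m$, and take at least $80\delta^{-6}$ steps in each stage. Then whp*

$$\|A(f_j-f)\|\le\delta^{-5}\,10^{-j}\sqrt{m\epsilon_0}\quad\text{for all }j\ge0.$$

The loss $K\delta$ is of smaller order than the gain $\rho^*-\rho_1$. For standard normal errors, the choice $\epsilon_0=1$ made in [5] is allowed whp. We have not optimized the step count, but it does not depend on $m$.

*Proof of Theorem 3.1.* In either case (21) and (22) hold whp, and we work on that event. Put $s=\sqrt\epsilon$, $v=A(f-\tilde f)$, $u=e+v$ and $t=\|v\|/\sqrt k$. Define

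$$J=\frac1{ms^p}\Big(\sum_i(u_i^2+s^2)^{p/2}-\|e\|_p^p\Big).$$

By (21), subadditivity and Hölder's inequality,

$$\delta^2(t/s)^p\le J\le(t/s)^p+1. \tag{27}$$

By concavity, replacing $u$ by $u'$ changes $ms^pJ$ by at most $\frac p2\sum\omega_i(u_i'^2-u_i^2)$. Step (26) minimizes this bound over $u'\in e+L$. In particular, $J$ never increases within a stage.

Suppose that $2\delta^{-2}<J\le20\delta^{-2}$. For small $\delta$, (27) gives $s/t\in[\delta^5,\delta^2]$. Then (22), with $\sigma=s/t$, says that $\sum\omega_iu_iv_i\ge\delta^2mt^p$. Also $\sum\omega_iv_i^2\le s^{p-2}mt^2$. Comparing with the best $u'$ on the line $u+\mathbb Rv$, we see that one step lowers $J$ by at least

$$\frac p{2ms^p}\,\frac{\big(\sum\omega_iu_iv_i\big)^2}{\sum\omega_iv_i^2}\ge\frac p2\,\delta^4(s/t)^{2\delta}\ge\frac{\delta^4}4.$$

A stage that begins with $J\le20\delta^{-2}$ therefore ends with $J\le2\delta^{-2}$. Dividing $s$ by 10 multiplies $J$ by at most 10, so the next stage again begins with $J\le20\delta^{-2}$.

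At the least-squares solution, $\|v\|\le\|e\|\le s\sqrt m/\delta$, so (27) starts the induction. At the end of every stage, (27) gives $t\le\delta^{-5}s$. This is the stated bound. ∎

## 4. NUMERICAL COMPARISON

The experiments of [5] have $n=128$, $m=256$ or $512$, and standard normal errors. The table gives our constants at these two rates. It also gives the gains at $p=0.9$ obtained by dropping the error terms from (2) and from Theorem 3.1. The last column is the increase reported in [5], between $p=1$ and $p=0.9$, in the largest corruption rate at which all 100 trials succeeded.

| $R$ | $\rho_1$ | $\tau$ | $K$ | $\Lambda$ | gain from (2) | gain from Theorem 3.1 | observed |
|---|---|---|---|---|---|---|---|
| 1/2 | 0.193 | 0.877 | 0.189 | 1.07 | 0.064 | 0.045 | 0.050 |
| 1/4 | 0.400 | 0.549 | 0.262 | 1.29 | 0.094 | 0.068 | 0.075 |

At the level of 99 successes, the reported increases are 0.025 and 0.075. The comparison is only an illustration, since the experiments are small and our theorems give no error bound at $\delta=0.1$. We have not shown that $\rho_-(p)=\rho_+(p)$ at a fixed $p<1$, nor that the loss $K\delta$ in Theorem 3.1 is necessary.

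## 5. REFERENCES

[1] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[2] D. L. Donoho, "High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension," *Discrete Comput. Geom.*, vol. 35, 2006.

[3] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[4] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[5] R. Chartrand, "Nonconvex compressed sensing and error correction," in *Proc. ICASSP*, 2007.

[6] M. Wang, W. Xu, and A. Tang, "The limits of error correction with ℓp decoding," arXiv:1006.0277.

[7] L. Zheng, A. Maleki, H. Weng, X. Wang, and T. Long, "Does ℓp-minimization outperform ℓ1-minimization?," arXiv:1501.03704.

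[8] M. Stojnic, "Under-determined linear systems and ℓq-optimization thresholds," arXiv:1306.3774.

[9] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, "Improved sparse recovery thresholds with two-step reweighted ℓ1 minimization," arXiv:1004.0402.

[10] W. Xu and A. Tang, "On the scaling law for compressive sensing and its applications," arXiv:1010.2236.

[11] D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[12] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in ℝⁿ," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, 1988.

[13] C. Thrampoulidis, S. Oymak, and B. Hassibi, "The Gaussian min-max theorem in the presence of convexity," arXiv:1408.4837.

[14] L. Miolane and A. Montanari, "The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning," *Ann. Statist.*, vol. 49, 2021.

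[15] C. R. Vogel and M. E. Oman, "Iterative methods for total variation denoising," *SIAM J. Sci. Comput.*, vol. 17, 1996.

[16] I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk, "Iteratively reweighted least squares minimization for sparse recovery," *Comm. Pure Appl. Math.*, vol. 63, 2010.

[17] L. Peng, C. Kümmerle, and R. Vidal, "Global linear and local superlinear convergence of IRLS for non-smooth robust regression," in *Proc. NeurIPS*, 2022.
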